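# Higher order accuracy without variable selection consistency: the optimal coverage error in high dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap confidence intervals based on the LASSO are higher order accurate when the signal is strong enough for the true model to be selected (cf. Das, Chatterjee and Lahiri (2026)). We determine how much accuracy is available, by any method, at each signal strength. Take a fixed incoherent design with $p\gg n$ covariates, $p$ polynomial in $n$. Allow at most $p_0\ll\sqrt n$ nonzero nuisance coefficients, each of size at least $t\sigma\sqrt{\log(p/n)/n}$. We show that the smallest worst case coverage error of a $\sqrt n$-consistent confidence bound is $p_0n^{-1/2}(n/p)^{\Gamma(t)+o(1)}$, where $\Gamma(t)$ is the value of an obstacle problem in the plane. Efficient bounds attain this rate with an unknown error distribution and without Cramér's condition. The exponent vanishes up to a critical value $t_*$, with $4/\pi\le t_*^2<2$. Below $t_*$ no method is second order correct, and in particular no Bootstrap of the Debiased LASSO is. Just above $t_*$, second order correctness is possible for small $p_0$, although no selected model with at most $n$ covariates can be relied on to contain the true one. We also show that symmetric intervals cannot attain accuracy $O(n^{-1})$ without a beta-min condition.

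*Keywords:* Beta-min condition; coverage error; Debiased LASSO; Edgeworth expansion; obstacle problem; second order correct

## 1. Introduction

Suppose that the responses follow the linear model
$$y_i=\boldsymbol x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with non-random design vectors $\boldsymbol x_i\in\mathbb R^p$ and independent and identically distributed (iid) errors of mean zero and variance $\sigma^2$. The dimension $p$ is much larger than $n$, and a confidence interval (CI) is wanted for $\beta_1$. At most $p_0$ of the other coefficients are nonzero.

Das, Chatterjee and Lahiri (2026) show that Bootstrap CIs built on the LASSO can be as accurate as in fixed dimensions. Their one-sided CIs are second order correct (SOC), meaning that the coverage error is $o(n^{-1/2})$, and their symmetric CIs have error $O(n^{-2})$. These results rest on variable selection consistency (VSC), obtained by assuming that every nonzero coefficient exceeds a large multiple of $p_0\sqrt{\log n/n}$. The Debiased LASSO needs no such beta-min condition, but they point out that its higher order accuracy is unknown. This leaves open whether higher order accuracy needs VSC, or a beta-min condition of any kind, and what signal strength each order of accuracy costs.

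To formulate the question, put $L=\log(p/n)$ and $r_n=p_0/\sqrt n$. For $t\ge0$, let $\mathcal B_n(t)$ be the set of $\boldsymbol\beta$ such that at most $p_0$ of $\beta_2,\dots,\beta_p$ are nonzero and each nonzero one satisfies
$$|\beta_j|\ge t\sigma\sqrt{L/n}.$$
The coefficient $\beta_1$ is unrestricted, and $t=0$ means that there is no beta-min condition. Fix $\alpha\in(0,1)$. The coverage error of a possibly randomized upper confidence bound $U_n$ is
$$\mathcal E_n(U_n,t)=\sup\big|\mathbb P(\beta_1\le U_n)-(1-\alpha)\big|,$$
where the supremum is over $\mathcal B_n(t)$ and over a class of error distributions. We call $U_n$ *$\sqrt n$-consistent* if $\sqrt n(U_n-\beta_1)=O_p(1)$ uniformly over the same set. Our main result is that the smallest coverage error of such a bound is
$$\frac{p_0}{\sqrt n}\Big(\frac np\Big)^{\Gamma(t)+o(1)},\tag{1.2}$$
for an exponent $\Gamma$ defined in Section 3. This has three consequences.

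First, $\Gamma$ is zero below a critical value $t_*>0$. In that range every method has error at least of order $p_0\sqrt{\log n/n}$, even under normal errors with known variance. Thus, without a beta-min condition, no Bootstrap of the Debiased LASSO is uniformly SOC.

Second, VSC is not needed. When $p_0=n^{o(1)}$, SOC bounds exist for every $t>t_*$, and $t_*<\sqrt2$. For $t<\sqrt2$ one cannot even find $n$ covariates that include the active ones. When $pp_0\le n^2$, we have $1.27<t_*^2<1.38$.

Third, (1.2) gives the signal strength needed for each order of accuracy, including $n^{-2}$.

We now comment on earlier work. Higher order results under VSC are also available for the Adaptive LASSO (cf. Chatterjee and Lahiri (2013), Das, Gregory and Lahiri (2019)). Leeb and Pötscher (2005) discuss the non-uniformity of inference based on selection. The Debiased LASSO is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Dezeure, Bühlmann and Zhang (2017) prove first order validity of its Bootstrap. Li (2020) shows that the Bootstrap removes the bias caused by coefficients larger than $C\sqrt{\log p/n}$.

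The closest lower bounds concern the length of CIs. Cai and Guo (2017) treat random designs, and Armstrong, Kolesár and Kwon (2020) treat fixed designs with convex constraints. Jung et al. (2011) and Derumigny and Schmidt-Hieber (2023) bound the variance of unbiased or nearly unbiased estimators of a sparse mean. None of these papers determines the attainable coverage error when $p_0\ll\sqrt n$, where first order inference needs no beta-min condition.

Section 2 describes our bounds. Section 3 gives the assumptions and defines $\Gamma$. The two halves of (1.2) are stated in Sections 4 and 5, and Section 6 treats symmetric CIs. All proofs are in Section 7.

## 2. Description of the confidence bounds

We first calibrate a Debiased LASSO bound as if the model were known. We then replace the indicators of the model by surrogates that are nearly unbiased for them. Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $\Phi(z_\alpha)=1-\alpha$.

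### 2.1. Pilot fit

Fix a large integer $M$. Split the sample at random into blocks $I_0,\dots,I_{M(M+1)}$ of size $n_1=\lfloor n/\log n\rfloor$ and a main part $I$ of size $n_2\sim n$. Let $\boldsymbol C_l$ and $\boldsymbol C$ be the averages of $\boldsymbol x_i\boldsymbol x_i'$ over $I_l$ and $I$. Let $\hat{\boldsymbol\beta}$ minimize
$$\sum_{i\in I_0}(y_i-\boldsymbol x_i'\boldsymbol b)^2+\sqrt{n_1}\,\log n\sum_j|b_j|.$$
Let $\hat\sigma^2$ be the mean squared residual on $I_0$, and put $\hat{\mathcal A}=\{1\}\cup\{j:\hat\beta_j\ne0\}$. With $\boldsymbol\mu=\sqrt{n_2}(\boldsymbol\beta-\hat{\boldsymbol\beta})/\hat\sigma$, define
$$\tilde y_i=\frac{y_i-\boldsymbol x_i'\hat{\boldsymbol\beta}}{\hat\sigma}=\frac{\boldsymbol x_i'\boldsymbol\mu}{\sqrt{n_2}}+\frac{\epsilon_i}{\hat\sigma},\qquad T_j=\frac1{\sqrt{n_2}}\sum_{i\in I}x_{ij}\tilde y_i,\qquad Y_j=T_j-\mu_j.$$
Let $\tilde m_r$ be the average of $\tilde y_i^r$ over $I_0$. Expectations in this section are conditional on the split and on the data in $I_0$.

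The bound is
$$U_n=\hat\beta_1+\hat\sigma n_2^{-1/2}\{T_1+c_n+\eta(Z_0+\zeta)\},\qquad\eta=1/\log n.\tag{2.1}$$
Here $Z_0$ is an independent standard normal variable, which smooths the pivot as in Lahiri (1993). The constant $c_n$ and the random sign $\zeta$ are specified below. Given the data and $\zeta=\pm1$, the bound covers $\beta_1$ with probability $\Psi_\pm(Y_1)$, where $\Psi_\pm(w)=\Phi((w+c_n)/\eta\pm1)$.

### 2.2. Calibration for a given model

For a random vector $Y$, let $Q(\xi)$ be the Taylor polynomial of degree $M$ of $\log\mathbb Ee^{i\xi'Y}+\|\xi\|^2/2$. The *Edgeworth polynomial of order $M$* is the polynomial $P$ for which $P\phi$ has Fourier transform $e^{-\|\xi\|^2/2}\sum_{m\le M}Q^m/m!$.

For $Y_1$, this polynomial $P_{\boldsymbol\vartheta}$ depends on unknown quantities only through
$$\vartheta_1=((\boldsymbol C-\boldsymbol I)\boldsymbol\mu)_1,\qquad\vartheta_r=\hat\sigma^{-r}\,\mathbb E\epsilon_i^r-\tilde m_r\quad(2\le r\le M,\ i\in I).$$
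So $H_\pm(\boldsymbol\vartheta)=\mathbb E[P_{\boldsymbol\vartheta}(Z)\Psi_\pm(Z)]$ are known polynomials in $\boldsymbol\vartheta$. Choose $c_n$ so that $H_+(\boldsymbol 0)+H_-(\boldsymbol 0)=2(1-\alpha)$. The ideal mean of $\zeta$ is
$$\Theta(\boldsymbol\vartheta)=\frac{2(1-\alpha)-H_+(\boldsymbol\vartheta)-H_-(\boldsymbol\vartheta)}{H_+(\boldsymbol\vartheta)-H_-(\boldsymbol\vartheta)}.$$

Represent a model by $\boldsymbol s\in\{0,1\}^p$, and put $\boldsymbol S=\operatorname{diag}(\boldsymbol s)$. A truncated Neumann series for least squares on block $l\ge1$ is
$$\hat{\boldsymbol\mu}_l(\boldsymbol s)=\sum_{m<M}\{\boldsymbol S(\boldsymbol I-\boldsymbol C_l)\}^m\boldsymbol S\,\frac{\sqrt{n_2}}{n_1}\sum_{i\in I_l}\boldsymbol x_i\tilde y_i.$$
Using distinct blocks $l_0,\dots,l_r\ge1$, estimate $\vartheta_1$ and $\vartheta_r$ by
$$((\boldsymbol C-\boldsymbol I)\hat{\boldsymbol\mu}_{l_0})_1\qquad\text{and}\qquad\frac1{n_1}\sum_{i\in I_{l_0}}\prod_{b=1}^r\Big(\tilde y_i-\frac{\boldsymbol x_i'\hat{\boldsymbol\mu}_{l_b}}{\sqrt{n_2}}\Big)-\tilde m_r.\tag{2.2}$$
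Substitute these into the Taylor polynomial of degree $M$ of $\Theta$ at $\boldsymbol 0$, using disjoint groups of blocks for the different factors of each monomial. Reducing by $s_j^2=s_j$ gives a multilinear polynomial of bounded degree,
$$\hat\Theta(\boldsymbol s)=\sum_JQ_J\prod_{j\in J}s_j.\tag{2.3}$$

### 2.3. Surrogate indicators

Lemma 1 below constructs a function $\chi$ such that $\chi(\mu+Z)$ has mean zero when $\mu=0$, and mean very close to one when $|\mu|\ge t\sqrt L$. Its values are not confined to $[0,1]$. Set $\chi_j=1$ for $j\in\hat{\mathcal A}$ and $\chi_j=\chi(T_j)$ otherwise. Given the data, draw $\zeta$ with mean $\hat\Theta(\chi_1,\dots,\chi_p)$, truncated to $[-1,1]$. If any step is undefined, set $U_n=\hat\beta_1$.

Oscillating surrogates for the indicator of a nonzero mean were used by Jin (2008) to estimate the proportion of signals. What is needed here is the optimal surrogate, and the multilinear form (2.3), in which no surrogate is ever squared.

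## 3. Assumptions

Let $\boldsymbol X_j=n^{-1/2}(x_{1j},\dots,x_{nj})'$, $W_j=\boldsymbol X_j'\boldsymbol\epsilon$ and $\rho_n=\max_{j\ne l}|\boldsymbol X_j'\boldsymbol X_l|$. The following conditions are in force throughout.

**(A.1)** $p=n^{\kappa+o(1)}$ and $1\le p_0=n^{\nu+o(1)}$, where $\kappa>1$ and $0\le\nu<1/2$.

**(A.2)** (i) $\|\boldsymbol X_j\|=1$ for all $j$, and $\rho_n\le n^{-1/2+o(1)}$.

(ii) $\max_{i,j}|x_{ij}|\le n^{o(1)}$.

(iii) $\boldsymbol X_1=\sum_{j\ge2}b_j\boldsymbol X_j$ for some $\boldsymbol b$ with $\|\boldsymbol b\|^2=O(n/p)$.

**(A.3)** The error distribution ranges over a class of mean zero laws that contains a normal law. The variances are bounded away from zero, and each absolute moment is bounded over the class.

Assumption (A.2) holds with probability tending to one for a design with iid Gaussian entries and normalized columns. For such a design (iii) follows because the smallest eigenvalue of $\sum_{j\ge2}\boldsymbol X_j\boldsymbol X_j'$ is of order $p/n$. Part (ii) is used only for the upper bound and part (iii) only for the lower bounds. Assumption (A.3) allows lattice errors.

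We now define the exponent. Let $\gamma=(1-\nu)/(\kappa-1)$ and $\gamma_0=1/(\kappa-1)$, so that $e^{\gamma L}=n^{1+o(1)}/p_0$ and $e^{\gamma_0L}=n^{1+o(1)}$. For real $u$ and $z=x+iy$, put
$$\omega(u)=\tfrac12\min\big\{\tfrac12u^2-1,\ \ \gamma+\tfrac12(t-|u|)_+^2,\ \ \gamma_0\big\},\tag{3.1}$$
$$k(x)=\max_u\{\omega(u)-\tfrac12(u-x)^2\},\qquad h(z)=k(x)+\tfrac12y^2.$$
To interpret (3.1), suppose that about $N$ covariates have scores near $u\sqrt L$. A surrogate can then have size at most $\sqrt{n/\max(N,1)}$ there, and in the worst case this is about $e^{L\omega(u)}$.

Let $\mathcal V_t$ be the class of subharmonic functions $v$ on $\mathbb C$ with $v\le h$ and $\sup_{\mathbb R}v=0$. With $\mathcal R_t=\{x\in\mathbb R:|x|\ge t\}$, define
$$\Gamma(t)=\sup_{v\in\mathcal V_t}\ \inf_{x\in\mathcal R_t}\{-v(x)\},\qquad t_*=\inf\{t:\Gamma(t)>0\}.\tag{3.2}$$
The function $\Gamma$ is nondecreasing. Since $\omega(\pm\sqrt2)=0$, the function $\{y^2-(|x|-\sqrt2)^2\}/2$ belongs to $\mathcal V_t$. Hence
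$$\Gamma(t)\ge\tfrac12(t-\sqrt2)_+^2.\tag{3.3}$$
For $t^2\le2(1+\gamma)$ we have $\omega(u)=\frac12\min\{u^2/2-1,\gamma\}$ and $\mathcal V_t=\mathcal V_0$. So $t_*$ depends on $\gamma$ alone.

## 4. Lower bounds on the coverage error

The first result applies to every procedure, whether it uses selection, debiasing, resampling or randomization.

**Theorem 1.** *Let $t\ge0$, and let $U_n$ be $\sqrt n$-consistent over $\mathcal B_n(t)$.*

*(a) For every $a>\Gamma(t)$, $\ \mathcal E_n(U_n,t)\ge r_n(n/p)^a$ for all large $n$.*

*(b) If $t<t_*$, there is $c>0$ such that $\mathcal E_n(U_n,t)\ge c\,p_0\sqrt{\log n/n}$ for all large $n$.*

*Both statements hold even if the errors are known to be $N(0,\sigma^2)$ with $\sigma$ known.*

By part (b), a single weak nuisance coefficient at an unknown position rules out even the Berry–Esseen rate $O(n^{-1/2})$.

## 5. Optimal bounds and second order correctness

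### 5.1. The lower bound is attained

We call $U_n$ *efficient* if $\sqrt n(U_n-\beta_1)=W_1+\sigma z_\alpha+o_p(1)$, uniformly over $\mathcal B_n(0)$ and the class in (A.3). Such a bound agrees to first order with the least squares bound that knows all the nuisance coefficients. It remains first order valid if the beta-min condition fails.

**Theorem 2.** *For every $t\ge0$ and $a<\Gamma(t)$, there is an efficient bound of the form (2.1) with $\mathcal E_n(U_n,t)\le r_n(n/p)^a$ for all large $n$.*

Theorems 1 and 2 together are the precise form of (1.2). In particular, coverage error $O(n^{-m/2})$ is attainable if
$$(\kappa-1)\Gamma(t)>\nu+(m-1)/2,$$
and is not attainable if the reverse strict inequality holds.

### 5.2. The critical signal strength

**Theorem 3.** *(a) There is an absolute constant $C$ such that $\Gamma(t)\le Ct^2$.*

*(b) For every $\lambda>0$,*
$$\frac2{\sqrt\pi}\le t_*\le\lambda+\frac1{2\lambda}-\frac{2\lambda}{\pi^2}\int_0^{\pi\sqrt\gamma/\lambda}\frac{u\,du}{e^u-1}.\tag{5.1}$$

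*(c) $t_*^2\to4/\pi$ as $\gamma\to\infty$, and $t_*^2\to2$ as $\gamma\to0$.*

The choice $\lambda=1/\sqrt2$ shows that $t_*<\sqrt2$ for every $\gamma$. The choice $\lambda=0.8$ gives $t_*^2<1.38$ for $\gamma\ge1$.

**Corollary 1.** *Let $p_0=n^{o(1)}$. If $t>t_*$, there is an efficient bound that is SOC uniformly over $\mathcal B_n(t)$. If $t<t_*$, no $\sqrt n$-consistent bound is.*

**Remark 5.1.** For $t<\sqrt2$, even sure screening (cf. Fan and Lv (2008)) is impossible. Let the errors be normal, and let $\hat S$ be any data-dependent set of at most $n$ covariates. Some $j\ge2$ has $\mathbb P(j\in\hat S)\le n/(p-1)$ under $\boldsymbol\beta=\boldsymbol 0$. Now let $\beta_j=t\sigma\sqrt{L/n}$ be the only nonzero coefficient. By the Neyman–Pearson lemma,
$$\mathbb P(j\in\hat S)\le\Phi\big((t-\sqrt2+o(1))\sqrt L\big)\to0.$$
So for $t_*<t<\sqrt2$, the bound of Theorem 2 corrects for covariates that cannot be located.

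**Remark 5.2.** By (3.3), error $O(n^{-m/2})$ with $m\ge1$ is attainable once $\sqrt n\min|\beta_j|/\sigma$, taken over the nonzero nuisance coefficients, exceeds
$$(1+\varepsilon)\Big\{\sqrt{2\log(p/n)}+\sqrt{2\log p_0+(m-1)\log n}\Big\}.$$
By Theorem 3(a), no fixed $t$ gives accuracy of every order. The construction in Section 2 serves to identify the optimal rate, and we make no claim about its behavior in moderate samples.

## 6. Symmetric confidence intervals

Two bounds from Theorem 2 give an equal-tailed CI with the same order of error. In regular problems symmetric CIs do better, reaching $O(n^{-2})$ (cf. Hall (1988)). When weak signals are allowed, they cannot reach even $O(n^{-1})$.

**Theorem 4.** *Let the errors be $N(0,\sigma^2)$, and let $p_0\ge2$ and $t^2<2/\pi$. Let $\mathcal I_n$ be CIs such that the events $\{\beta_1\in\mathcal I_n\}$ and $\{|W_1|\le\sigma z_{\alpha/2}\}$ differ with probability tending to zero, uniformly over $\mathcal B_n(t)$. Then, for some $c>0$ and all large $n$,*
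$$\sup_{\mathcal B_n(t)}\big|\mathbb P(\beta_1\in\mathcal I_n)-(1-\alpha)\big|\ge c\,p_0^2\,\frac{\log n}n.$$

We do not determine the optimal two-sided rate for larger $t$.

## 7. Proofs

### 7.1. Notation

The letters $c,C$ denote positive constants that may change from line to line. For a function $g$ on $\mathbb R$, $\|g\|^2=\mathbb E|g(Z)|^2$. We write $X\prec a_n$ if $(\mathbb E|X|^r)^{1/r}\le n^{o(1)}a_n$ for each fixed $r$, uniformly in the parameters and indices. Standard facts on subharmonic functions are taken from Ransford (1995). We also use three published results.

**(H)** (Hörmander (1990), Theorem 4.4.2.) If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

**(K)** (Kiselman (1978).) If $H(z,S)$ is plurisubharmonic on $\mathbb C\times\{0<\operatorname{Re}S<\lambda\}$ and does not depend on $\operatorname{Im}S$, then $\inf_SH(z,S)$ is subharmonic.

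**(E)** (Ekeland (1974).) Let $\mathcal M$ be continuous on a complete metric space, with $\mathcal M(q_0)\le\inf\mathcal M+\varepsilon$. For each $r>0$ there is $q$ within $r$ of $q_0$ such that $\mathcal M(q')\ge\mathcal M(q)-(\varepsilon/r)d(q,q')$ for all $q'$.

The function $\omega$ is even, bounded and Lipschitz, and $\omega(u)-u^2/4$ is concave. Hence the maximum defining $k(x)$ is attained at a unique $u$, the difference $u-x=k'(x)$ is bounded, and every $u$ is the maximizer for some $x$. Also $h(z)\le(|z|^2-1)/2$.

### 7.2. Preliminary lemmas

**Lemma 1.** *Let $0<a<\Gamma(t)$. There is $\delta>0$ such that, for every integer $K$, there are smooth real functions $\chi=\chi_n$ with the following properties for $0\le m\le K$ and large $n$.*

*(a) $\mathbb E[Z^m\chi(Z)]=0$.*

*(b) $|\mathbb E[Z^m\{\chi(\mu+Z)-1\}]|\le Ce^{-aL}$ whenever $|\mu|\ge(t-\delta)\sqrt L$.*

*(c) $|\chi(u\sqrt L)|\le e^{L(\omega(u)-\delta)}$ for all $u$, and $|\chi^{(m)}|\le n$.*

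**Proof.** *Step 1.* Choose $v\in\mathcal V_t$ with $\sup_{\mathcal R_t}v<-a$. By upper semicontinuity, and after a reflection if necessary, $v(x_0)=0$ for some $x_0\in(0,t)$. Let $u_0\ge0$ be the maximizer for $x_0$.

We claim that $k(x_0)>0$. Otherwise $k(x_0)=0$. In that case $k'(x_0)\ne0$, since $u_0=x_0$ would force $x_0=\sqrt2$, where $\omega'>0$. The maximum principle in the strips $0<\pm y<1$ gives $v\le C|y|$ there. So near $x_0$,
$$v(z)\le\min\{k'(x_0)(x-x_0),\,C|y|\}+o(|z-x_0|).$$
The means of $v$ over small circles about $x_0$ are then negative, a contradiction.

It follows that $\inf_{|x|\ge x_0}k>0$. Indeed, $k(x)\ge k(x_0)$ for $x_0\le x\le u_0$, and $k(x)\ge\omega(x)\ge\min\{k(x_0),\gamma/2\}$ for $x\ge u_0$.

*Step 2.* Put $v_1(x+iy)=\max_{|y'|\le|y|}v(x+iy')$. This function is upper semicontinuous. Near any point it dominates a vertical translate of $v(x\pm iy)$ that agrees with it at that point, so it is subharmonic.

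For small $r>0$, let $v_2(z)=\max\{v_1(\pm z+b):-r\le b\le r\}$. Then $v_2$ is subharmonic, $v_2\le h+Cr$, and $v_2\ge0$ when $x_0\le|x|\le x_0+r$. Moreover $v_2\le-a'$ on $\mathcal R_{t-r}$, for some $a'>a$ not depending on $r$.

Next consider the subharmonic function
$$v_3(z)=\max_u\{\omega(u)-\tfrac{\theta_0}2\operatorname{Re}(z-u)^2\}-\tfrac12k(x_0).$$
If $\theta_0<1$ is close to one, then $v_3-k(x)-\theta_0y^2/2$ lies between $-k(x_0)/2$ and $-k(x_0)/4$.

Put $w=(1-\varepsilon)v_2+\varepsilon v_3$. Choosing first $\varepsilon$, then $r$, then $\delta$ small, we obtain for some $\theta<1$:

- $w\le k(x)+\theta y^2/2-3\delta$ everywhere;
- $w\ge0$ when $x_0\le|x|\le x_0+r$;
- $w\le-a$ within distance $3\delta$ of $\mathcal R_t$.

The last property uses the two-constants theorem in half-discs of radius $r$ centered on $\mathcal R_t$. We may also assume that $x_0+r<t-3\delta$, and that $k(x)\ge3\delta$ for $|x|\ge x_0$.

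*Step 3.* Let $\varrho(x)\in[0,1]$ be smooth, equal to $0$ for $|x|\le x_0$ and to $1$ for $|x|\ge x_0+r$. The weight
$$\varphi=2Lw+y^2-2\sqrt{1+x^2}+2(K+1)\log|z|$$
is subharmonic, and $\int|\bar\partial\varrho|^2e^{-\varphi}\le C$. By (H) there is an entire function $F$ with
$$\int|F-\varrho|^2e^{-\varphi}(1+|z|^2)^{-2}\le C.$$
Finiteness of the integral forces a zero of order at least $K+1$ at the origin. Fix $\theta'\in(\theta,1)$. The mean value inequality on discs of small fixed radius gives, for large $n$,
$$|F(z)|\le Ce^{L\{k(x)+\theta'y^2/2-2\delta\}}\ \text{ on }\mathbb C,\qquad|F-1|\le Ce^{-aL}\ \text{ within }2\delta\text{ of }\mathcal R_t.\tag{7.1}$$
Here the term $-2\sqrt{1+x^2}$ absorbs the powers of $|x|$. Replacing $F$ by $\{F(z)+\overline{F(\bar z)}\}/2$ makes it real on $\mathbb R$.

*Step 4.* Define $\chi(w)=\mathbb EF((w+iZ)/\sqrt L)$, the usual unbiased estimator of an entire function of a normal mean (cf. Stefanski (1989)). By the mean value property, $\mathbb E\chi(\mu+Z)=F(\mu/\sqrt L)$. Thus $\mathbb E[Z^m\chi(\mu+Z)]$ is a fixed linear combination of the derivatives of order at most $m$ of $\mu\mapsto F(\mu/\sqrt L)$. This gives (a). With (7.1) and Cauchy's estimates it also gives (b).

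Shifting the contour shows that, for any real $x$,
$$\chi(u\sqrt L)=\sqrt{L/2\pi}\int F(x+iy)\,e^{L(x+iy-u)^2/2}\,dy.$$
Choose $x$ with $k(x)+(u-x)^2/2=\omega(u)$ and apply (7.1). This gives the first bound in (c). Differentiation adds only powers of $L$, and $e^{L\omega}\le n^{1/2+o(1)}$, which gives the second. ∎

The next lemma is an Edgeworth expansion for smooth functions (cf. Götze and Hipp (1978)).

**Lemma 2.** *Let $Y=\boldsymbol a_0+\sum_{i\le n}\boldsymbol a_i\epsilon_i\in\mathbb R^d$, with $d$ fixed. Suppose that $\max_{i\ge1}\|\boldsymbol a_i\|\le n^{-1/2+o(1)}$ and $\|\boldsymbol a_0\|+\|\operatorname{Cov}Y-\boldsymbol I\|\le n^{-c}$, where $0<c<1/2$. Given $D$, let $M$ be large in terms of $d,c,D$. Then the Edgeworth polynomial $P$ of order $M$ has bounded coefficients, and for large $n$,*
$$|\mathbb E\Psi(Y)-\mathbb E[P(\boldsymbol Z)\Psi(\boldsymbol Z)]|\le n^{-D}\|\Psi\|_{C^M},\qquad\boldsymbol Z\sim N(\boldsymbol 0,\boldsymbol I).$$

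**Proof.** Let $\|\Psi\|_{C^M}=1$. All moments of $Y$ are bounded, so we may cut $\Psi$ off smoothly at radius $n$. Its Fourier transform is then at most $Cn^d(1+\|\xi\|)^{-M}$, and frequencies $\|\xi\|>n^{c/4}$ are negligible.

For the other frequencies, $|\xi'\boldsymbol a_i|\le n^{-3/8}$ for $i\ge1$. The logarithm of the characteristic function is therefore $-\|\xi\|^2/2+Q+O(n^{1-3(M+1)/8})$, with $|Q|\le Cn^{-c/4}$. Expanding $e^Q$ and inverting the transform completes the proof. ∎

**Lemma 3.** *If some $v\in\mathcal V_0$ vanishes at a real point $x_0$, then $t_*\le|x_0|$.*

**Proof.** For $\mathcal V_0$, the function $k$ is nondecreasing in $|x|$. Let $t>\lambda|x_0|$ with $\lambda>1$. Take a smooth $\varrho\le0$ with $\varrho(\lambda x_0)=0$, $\varrho''\ge-2$ and $\sup_{\mathcal R_t}\varrho<0$. For small $\varepsilon>0$, the function $v(z/\lambda)+\varepsilon\{y^2+\varrho(x)\}$ belongs to $\mathcal V_0\subset\mathcal V_t$. Hence $\Gamma(t)>0$. ∎

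The remaining lemmas serve the lower bounds. Let $t>0$ and let the errors be $N(0,1)$. Changing the signs of columns, assume that $b_j\ge0$, and put $\bar b=\sum b_j$. By (A.2), $1/\rho_n\le\bar b\le C\sqrt n$.

Let $\Lambda$ be the probability measure with density $t\sqrt L/(2m^2)$ on $\{|m|\ge t\sqrt L\}$. For an odd measurable function $q$ with $|q|\le1/2$, draw $m_1,\dots,m_{p_0}$ iid from $(1+q)\Lambda$. Independently, draw $J_1,\dots,J_{p_0}$ iid with $\mathbb P(J_l=j)=b_j/\bar b$. Put
$$\boldsymbol v=\sum_{l\ge1}m_l\boldsymbol X_{J_l},\qquad\boldsymbol v^-=\sum_{l\ge2}m_l\boldsymbol X_{J_l}.$$
The event $\mathcal D$ that the $J_l$ are distinct satisfies
$$\mathbb P(\mathcal D^c)\le p_0^2\|\boldsymbol b\|^2/\bar b^2=o(p_0^2/n).\tag{7.2}$$
For a measurable $\psi:\mathbb R^n\to[-1,1]$, define
$$\mathcal Lg=\bar b\,\mathbb E[1_{\mathcal D}\,\psi(\boldsymbol v^-+\boldsymbol\epsilon)\,g(W_{J_1})],\qquad\ell_z(w)=e^{-z^2/2}\sinh(zw),\qquad G_n(z)=\mathcal L\ell_z.$$
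The function $G_n$ is entire. Fix an integer $K>2\kappa$, and let $P_n$ be the Taylor polynomial of $G_n$ at zero of degree $K-1$.

**Lemma 4.** *Uniformly in $\psi$ and $q$, and for $z$ in compact sets, $|(G_n-P_n)(z\sqrt L)|\le e^{L(h(z)+o(1))}$.*

**Proof.** We truncate the likelihood ratio, in the spirit of Ingster (1997). If $g$ is orthogonal in $L^2(\phi)$ to all polynomials of degree less than $d$, Mehler's formula gives
$$\mathbb E\Big|\sum_{j\in A}b_jg(W_j)\Big|^2\le(\|\boldsymbol b\|^2+\rho_n^d\,\bar b^2)\|g\|^2\quad\text{for every index set }A.\tag{7.3}$$
Conditioning on $(J_l,m_l)_{l\ge2}$ shows that $|\mathcal Lg|^2$ obeys the same bound. The factor in (7.3) is $O(e^{-L})$ for $d=K$. For $d=1$ it is at most $n^{1/2+o(1)}\le e^{\gamma L}$.

Write $\ell=\ell_{z\sqrt L}$ and $w=u\sqrt L$. Then
$$|\ell(w)|\phi(w)\le\exp\big[\tfrac L2\{y^2-(|u|-|x|)^2\}\big]\le e^{L(h(z)-\omega(u))}.\tag{7.4}$$
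By the middle expression, the range $|u|>C$ is negligible in every integral below. Split $\ell=\ell^1+\ell^2+\ell^3$ according to which of the three terms attains the minimum in (3.1). Each piece is odd. If $\Pi$ is the projection on polynomials of degree less than $K$, then $(G_n-P_n)(z\sqrt L)=\mathcal L(\ell-\Pi\ell)$.

On the first region, $e^{-2L\omega(u)}/\phi(w)=\sqrt{2\pi}\,e^L$. So (7.4) gives $\|\ell^1\|^2\le e^{L(2h+1+o(1))}$, and (7.3) with $d=K$ bounds $\mathcal L(\ell^1-\Pi\ell^1)$ as required.

On the other two regions, $\omega\ge\gamma/2$. Bounding the Hermite coefficients by (7.4) gives $\|\Pi(\ell^2+\ell^3)\|\le e^{L(h-\gamma/2+o(1))}$, and (7.3) with $d=1$ bounds $\mathcal L\Pi(\ell^2+\ell^3)$. Further,
$$|\mathcal L\ell^3|\le\bar b\int|\ell^3|\phi\le e^{L(h+o(1))}.$$

It remains to bound $\mathcal L\ell^2$. The density $f_1$ of $m_1+Z$ satisfies
$$f_1(w)\ge n^{-o(1)}(1+w^2)^{-1}e^{-L(t-|u|)_+^2/2}.$$
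Put $R=\ell^2\phi/f_1$. Then $\mathbb ER(m_1+Z)=0$, and (7.4) gives
$$s^2:=\mathbb E|R(m_1+Z)|^2\le e^{L(2h-\gamma+o(1))}.$$
A change of measure in the direction $\boldsymbol X_{J_1}$, followed by exchangeability, yields
$$\mathcal L\ell^2=\bar b\,\mathbb E\Big[1_{\mathcal D}\,\psi(\boldsymbol v+\boldsymbol\epsilon)\,\frac1{p_0}\sum_lR(m_l+W_{J_l})\Big].$$
Given $\boldsymbol\epsilon$, the summands are iid with mean $\bar b^{-1}\sum_jb_j\bar R(W_j)$, where $\bar R(w)=\mathbb ER(m_1+w)$. We have $\mathbb E\bar R(Z)=0$ and $\|\bar R\|\le s$. Applying (7.3) to the conditional mean, we obtain
$$|\mathcal L\ell^2|\le(\bar b\,p_0^{-1/2}+e^{\gamma L/2})\,s\le e^{L(h+o(1))}.\qquad∎$$

The last lemma passes from entire to subharmonic functions. For earlier uses of complex analysis in minimax problems, see Polyanskiy and Wu (2019).

**Lemma 5.** *Suppose that $\liminf|G_n'(0)|>0$ and that, along a subsequence, $\int|G_n|\,d\Lambda=o(\sqrt Le^{-aL})$ for some $a\ge0$. Then $a\le\Gamma(t)$ and $t\ge t_*$.*

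**Proof.** We work along the subsequence. Let $N_n\ge c\sqrt L$ be the largest absolute coefficient of $P_n(z\sqrt L)$. Put
$$g_n=G_n(z\sqrt L)/N_n,\qquad F_n=(G_n-P_n)(z\sqrt L)/N_n.$$
Then $e^{aL}g_n\to0$ in $L^1$ on compact subsets of $\mathcal R_t$, and $|g_n|\le e^{CL}$ on compact subsets of $\mathbb C$.

Fix a real $x_1$ with $|x_1|>t$, and a disc centered at $x_1$ whose real diameter lies in $\mathcal R_t$. The functions $u_n=L^{-1}\log^+|e^{aL}g_n|$ are subharmonic and uniformly bounded on the disc, and their integrals over the diameter tend to zero. In each open half-disc, $\limsup u_n$ is therefore at most $C$ times the harmonic measure of the arc. That measure tends to zero at $x_1$. By Fatou's lemma and the area mean inequality, for each $\varepsilon>0$ we eventually have $|g_n|\le e^{(\varepsilon-a)L}$ on a fixed neighborhood of $x_1$.

Let $v$ be the upper semicontinuous regularization of $\limsup L^{-1}\log|F_n^{(K)}|$. It is subharmonic or identically $-\infty$. Since $F_n^{(K)}=g_n^{(K)}$, Lemma 4, the preceding paragraph and Cauchy's estimates give $v\le h$ everywhere and $v\le-a$ for real $|x|>t$. The second bound extends to $\pm t$, because an interval is not thin at its endpoints.

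Let $t'>t$. We claim that $\max_{[0,t']}|F_n^{(K)}|$ stays bounded away from zero. Otherwise $F_n\to0$ uniformly on $[0,t']$ along a further subsequence, because $F_n$ vanishes to order $K$ at the origin. Then $\int_t^{t'}|g_n-F_n|\to0$. This is impossible, since $g_n-F_n$ is a polynomial of degree less than $K$ whose largest coefficient has modulus one.

By Hartogs' lemma, $v\ge0$ somewhere in $[0,t']$. So $v$ attains its supremum $v^*\ge0$ over $\mathbb R$ at a point of $[-t',t']$. The function $v-v^*$ belongs to $\mathcal V_t$, and hence $a\le\Gamma(t)$. If $t\le\sqrt2$, Lemma 3 gives $t_*\le t'$ for every $t'>t$. If $t>\sqrt2$, then $t\ge t_*$ by (3.3). ∎

### 7.3. Proofs of the main results

**Proof of Theorem 1.** Take $N(0,1)$ errors. The case $t=0$ follows from that of a small positive $t$, so let $t>0$. Let $\mathcal N$ be the set of nuisance means $\sqrt n\sum_{j\ge2}\beta_j\boldsymbol X_j$ with $\boldsymbol\beta\in\mathcal B_n(t)$, and write $\mathcal E=\mathcal E_n(U_n,t)$.

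Let $\psi_\theta(\boldsymbol y)=\mathbb P(\sqrt nU_n\ge\theta\mid\boldsymbol y)$. For a large constant $B$, form the average of Hunt–Stein type
$$\bar\psi(\boldsymbol y)=\frac1{2B}\int_{-B}^B\psi_\theta(\boldsymbol y+\theta\boldsymbol X_1)\,d\theta,\qquad\psi=\bar\psi-(1-\alpha).$$
Then $|\mathbb E\psi(\boldsymbol u+\boldsymbol\epsilon)|\le\mathcal E$ for all $\boldsymbol u\in\mathcal N$.

We first show that $\psi$ has positive slope in the direction $\boldsymbol X_1$. Fix $\boldsymbol u\in\mathcal N$ and let $g(w)=\mathbb E[\bar\psi(\boldsymbol u+\boldsymbol\epsilon)\mid W_1=w]$. Since $\psi_\theta$ is nonincreasing in $\theta$, the function $g(w)+w/(2B)$ is nondecreasing. By $\sqrt n$-consistency, there is $C_0$, free of $B$ and $\boldsymbol u$, such that $\mathbb Eg(Z+C_0)\ge0.9$ and $\mathbb Eg(Z-C_0)\le0.1$ for large $n$. For $B\ge20$ it follows that $g(C_0+2)\ge0.8$ and $g(-C_0-2)\le0.2$. Integration by parts gives
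$$\mathbb E[\psi(\boldsymbol u+\boldsymbol\epsilon)W_1]\ge0.6\,\phi(C_0+2)-1/(2B)=:c_0,$$
and $c_0>0$ for $B$ large.

Let $\mathcal D'$ be the event that $J_2,\dots,J_{p_0}$ are distinct. By (A.2)(iii),
$$G_n'(0)=\mathbb E\Big[1_{\mathcal D'}\,\psi(\boldsymbol v^-+\boldsymbol\epsilon)\Big(W_1-\sum_{l\ge2}b_{J_l}W_{J_l}\Big)\Big].$$
On $\mathcal D'$ we have $\boldsymbol v^-\in\mathcal N$, and the last sum has conditional variance at most $(1+p_0\rho_n)\|\boldsymbol b\|^2\to0$. Thus $G_n'(0)\ge c_0-o(1)$, uniformly in $q$.

Now consider $\mathcal M(q)=\mathbb E[1_{\mathcal D}\psi(\boldsymbol v+\boldsymbol\epsilon)]$ on the ball of odd functions with $\|q\|_\infty\le1/2$. It is a continuous polynomial in $q$, and $|\mathcal M|\le\mathcal E$. For real $m$, $G_n(m)/\bar b$ is the odd part of $\mathbb E[1_{\mathcal D}\psi(\boldsymbol v^-+m\boldsymbol X_{J_1}+\boldsymbol\epsilon)]$. So the derivative of $\mathcal M$ at $q$ in an odd direction $q'$ is $(p_0/\bar b)\int G_nq'\,d\Lambda$.

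By (E) with $q_0=0$ and $r=1/4$, there is an interior point $q$ at which this derivative has norm at most $8\mathcal E$. Taking $q'=\operatorname{sgn}G_n$, we get
$$\mathcal E\ge\frac{p_0}{8\bar b}\int|G_n|\,d\Lambda\ge c\,r_n\int|G_n|\,d\Lambda.$$
By Lemma 5, the integral is eventually at least $c\sqrt Le^{-aL}$ if $a>\Gamma(t)$, and at least $c\sqrt L$ if $t<t_*$. ∎

**Proof of Theorem 2.** Fix $D$ such that $n^{-D}\le r_ne^{-\Gamma(t)L}$ for large $n$; this is possible by Theorem 3(a). Take $M$ large. Let $\mathcal A=\{1\}\cup\{j:\beta_j\ne0\}$, with indicator vector $\boldsymbol s^\circ$.

*Step 1: the pilot fit.* Use Hoeffding's inequality for sampling without replacement, and Bernstein's inequality after truncation at $n^{1/4}$. Outside an event of probability $O(n^{-D})$:

- all entries of $\boldsymbol C-\boldsymbol I$ and $\boldsymbol C_l-\boldsymbol I$ are at most $n^{-1/2+o(1)}$ in absolute value;
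- $\max_j|n_1^{-1/2}\sum_{I_0}x_{ij}\epsilon_i|\le\frac14\log n$;
- the first $2M$ sample moments of the errors on $I_0$ are within $n^{-1/2+o(1)}$ of their means.

The KKT conditions for the LASSO restricted to $\mathcal A$ then give $\sqrt{n_1}\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le\log n$. The conditions for $j\notin\mathcal A$ hold strictly, so the restricted solution is the LASSO (cf. Wainwright (2009)). Consequently $\hat{\mathcal A}\subset\mathcal A$, the vector $\boldsymbol\mu$ is supported on $\mathcal A$, and
$$\|\boldsymbol\mu\|_\infty\le n^{o(1)},\qquad\|\boldsymbol\vartheta\|\le n^{o(1)}r_n,\qquad|\mu_j|\ge(t-o(1))\sqrt L\quad(j\in\mathcal A\setminus\hat{\mathcal A}).$$
From now on we condition on such a split and pilot sample. Any bounded number of the $Y_j$ then satisfy the hypotheses of Lemma 2, with $c<1/2-\nu$.

*Step 2: calibration.* By Lemma 2, $\mathbb E\Psi_\pm(Y_1)=H_\pm(\boldsymbol\vartheta)+O(n^{-D})$. The polynomials $H_\pm$ have bounded coefficients, and, uniformly in the value of $c_n$,
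$$H_\pm(\boldsymbol 0)=\Phi\big((c_n\pm\eta)/\sqrt{1+\eta^2}\big)+O(n^{-1/2+o(1)}).$$
So $c_n$ exists, $c_n\to z_\alpha$, and $H_+(\boldsymbol 0)-H_-(\boldsymbol 0)\ge c\eta$. It follows that (2.1) is efficient whatever the law of $\zeta$. If $\zeta$ has conditional mean $\bar\zeta$ given the data, the coverage probability is
$$\tfrac12\mathbb E\big[(\Psi_++\Psi_-)(Y_1)+\bar\zeta\,(\Psi_+-\Psi_-)(Y_1)\big].\tag{7.5}$$
The choice $\bar\zeta=0$ gives error at most $n^{o(1)}r_n$, which settles the case $\Gamma(t)=0$. Otherwise it suffices to prove the bound $n^{o(1)}r_ne^{-aL}$ for each $a\in(0,\Gamma(t))$.

The Taylor polynomial of $\Theta$ has no constant term and has coefficients of size $n^{o(1)}$. At $\boldsymbol\vartheta$ it differs from $\Theta$ by $O(r_n^M)$. Also, with $\boldsymbol S=\operatorname{diag}(\boldsymbol s^\circ)$,
$$\mathbb E\hat{\boldsymbol\mu}_l(\boldsymbol s^\circ)=\boldsymbol\mu-\{\boldsymbol S(\boldsymbol I-\boldsymbol C_l)\}^M\boldsymbol\mu.$$
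By independence of the blocks, the estimators (2.2) have bias $O(r_n^M)$ at $\boldsymbol s^\circ$. Hence
$$\mathbb E\hat\Theta(\boldsymbol s^\circ)=\Theta(\boldsymbol\vartheta)+O(n^{-D}).\tag{7.6}$$

*Step 3: expansion about the true model.* When (2.2) is expanded, each occurrence of a variable $s_j$ comes with a factor of size at most $n^{-1/2+o(1)}$. The remaining factors are $\prec1$. Each set $J$ arises from a bounded number of index tuples, so $Q_J\prec n^{-|J|/2}$. Both estimators in (2.2) are $\prec r_n$ at $\boldsymbol s=\boldsymbol 0$, so $Q_\emptyset\prec r_n$.

Put $\xi_j=\chi_j-s_j^\circ$. Then
$$\hat\Theta(\boldsymbol\chi)=\hat\Theta(\boldsymbol s^\circ)+R_n,\qquad R_n=\sum_{J\ne\emptyset}\tilde Q_J\prod_{j\in J}\xi_j,\qquad\tilde Q_J=\sum_{J'\subset\mathcal A\setminus J}Q_{J\cup J'}.$$
Since $|\mathcal A|\le p_0+1$, we have $\hat\Theta(\boldsymbol s^\circ)\prec r_n$ and $\tilde Q_J\prec n^{-|J|/2}$. These variables are independent of the main sample. For $j\in\hat{\mathcal A}$, $\xi_j=0$. For the other $j$, $\xi_j=g_j(Y_j)$ with $g_j(w)=\chi(\mu_j+w)-s_j^\circ$.

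*Step 4: the surrogates.* Take $\chi$ from Lemma 1, with $K$ to be chosen last. Decrease $\delta$ so that $r_n\le e^{-\delta L}$. Define
$$\nu_{j,l}=n^{-l/2}\max_{m\le K}|\mathbb E[Z^mg_j(Z)^l]|,\qquad\nu_l=\sum_{j\notin\hat{\mathcal A}}\nu_{j,l}.$$
Parts (a) and (b) of Lemma 1 give $\nu_1\le Cr_ne^{-aL}$. By part (c) and the first two terms in (3.1),
$$\mathbb E[|Z|^m\chi(\mu_j+Z)^2]\le n^{o(1)}e^{-2\delta L}\times\begin{cases}n/p,&j\notin\mathcal A,\\ n/p_0,&j\in\mathcal A\setminus\hat{\mathcal A}.\end{cases}$$
The third term gives $|g_j|\le n^{1/2+o(1)}e^{-\delta L}$. Therefore $\nu_l\le n^{o(1)}e^{-l\delta L}$ for every fixed $l\ge1$.

Fix an even $r$ with $r\delta(\kappa-1)>D$. A term in the expansion of $\mathbb ER_n^r$ involves distinct indices $j_1,\dots,j_d$ with multiplicities $l_1,\dots,l_d$. The sum $\sum l_i$ is bounded and is at least $r$. By independence and Hölder's inequality for the $\tilde Q_J$, and by Lemma 2 for the $\xi_j$, the term is at most $n^{o(1)}\prod_i\nu_{j_i,l_i}$ in absolute value, plus an Edgeworth error.

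Here we apply Lemma 2 with an order $M'$ so large that these errors, summed over the polynomially many terms, are $O(n^{-D})$. Because $|\chi^{(m)}|\le n$, the order $M'$ does not depend on $K$. We then take $K=M'^2$, which bounds the degree of the Edgeworth polynomials. Summing over the indices gives
$$\mathbb ER_n^r\le n^{o(1)}e^{-r\delta L}+O(n^{-D})=O(n^{-D}).$$
Hence $\mathbb E\hat\Theta(\boldsymbol\chi)^r=O(n^{-D})$, and the truncation to $[-1,1]$ changes (7.5) by $O(n^{-D})$.

The same argument, with $Y_1$ as one more coordinate and all multiplicities equal to one, gives
$$|\mathbb E[R_n(\Psi_+-\Psi_-)(Y_1)]|\le n^{o(1)}\nu_1+O(n^{-D})\le n^{o(1)}r_ne^{-aL}.$$
Finally, $\hat\Theta(\boldsymbol s^\circ)$ is independent of $Y_1$. By (7.6) and the definition of $\Theta$, the expression (7.5) with $\hat\Theta(\boldsymbol s^\circ)$ in place of $\bar\zeta$ equals $1-\alpha+O(n^{-D})$. ∎

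**Proof of Theorem 3.** (a) Let $v\in\mathcal V_t$ satisfy $v\le-a<0$ on $\mathcal R_t$. Then $v$ vanishes at a point of $(-t,t)$, and $v\le2t^2$ on the disc $|z|\le2t$. In this disc slit along $\mathcal R_t$, the harmonic measure of the slits at points of $(-t,t)$ exceeds an absolute constant. The two-constants theorem gives $a\le Ct^2$.

(b) *The lower bound.* Put $\tau=2/\sqrt\pi$ and $h_0=(|z|^2-1)/2$. On the domain
$$\Omega=\{x>0,\ x^2-y^2>\tau^2/2\}\setminus[\tau,\infty),$$
define, using the principal branch,
$$S(z)=\sqrt{\tau^2-z^2},\qquad V(z)=\operatorname{Re}\int_\tau^zS.$$
The function $V$ is harmonic and vanishes on the slit. On the hyperbola, $S(z)=\bar z$, so $V$ and $h_0$ have the same gradient there. At the vertex they also have the same value, namely $\tau^2/4-\pi\tau^2/8=\tau^2/4-1/2$. So $V=h_0$ on the hyperbola.

Every $v\in\mathcal V_0$ therefore satisfies $v\le V$ on $\partial\Omega$, and $v-V\le C(1+|z|^2)$ on $\Omega$. The harmonic function $-\operatorname{Re}(\tau^2-z^2)^{5/4}$ is at least $c|z|^{5/2}-C$ on $\Omega$. By the Phragmén–Lindelöf principle, $v\le V$ on $\Omega$. Extend $V$ evenly to $-\Omega$, by zero to the slits, and by $h_0$ elsewhere. Then $v\le V<0$ on $(-\tau,\tau)$, so $\Gamma(t)=0$ for $t<\tau$.

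*The upper bound.* Let $B$ be the bounded harmonic function on the strip $\{r+i\xi:0<r<\lambda\}$ with boundary values $\min(\xi^2,\gamma)/2$ at $r=0$ and $-(\lambda^2+1/2)$ at $r=\lambda$. Put
$$H(z,r)=\max_\xi\Big[\operatorname{Re}\big\{(r+i\xi)z+\tfrac12(r+i\xi)^2\big\}+B(r+i\xi)\Big],\qquad v(z)=\min_{0\le r\le\lambda}H(z,r).$$
The function $H(z,\operatorname{Re}S)$ is a continuous supremum of pluriharmonic functions. So $H$ is convex in $r$, and $v$ is subharmonic by (K). For real $x$ we have $H(x,0)=0$, so $v\le0$ on $\mathbb R$.

Let $u_1=(\gamma/2+\lambda^2+1/2)/\lambda$. The maximum principle gives $B\le\gamma/2-ru_1$. Take $r$ to be the point of $[0,\lambda]$ nearest to $u_1-x$, and put $u=x+r$. Then
$$H(z,r)\le\frac{y^2-r^2}2+\frac\gamma2+r(u-u_1)=\frac{y^2-(u-x)^2}2+\min\Big\{\frac\gamma2,\ \lambda u-\lambda^2-\frac12\Big\}.$$
Since $\lambda u-\lambda^2\le u^2/4$, this is at most $h(z)$. Thus $v\le h$.

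Let $x_0=-\partial_rB(0)$. Taking $\xi=0$ gives $H(x_0,r)\ge o(r)$ as $r\downarrow0$. By convexity $H(x_0,\cdot)\ge0$, so $v(x_0)=0$. The Poisson formula for the strip gives
$$x_0=\lambda+\frac1{2\lambda}-\int_{\mathbb R}\frac{\pi\min(\xi^2,\gamma)}{8\lambda^2\sinh^2(\pi\xi/2\lambda)}\,d\xi.$$
After an integration by parts this is the right side of (5.1). It is positive, because the integral is at most $\lambda/3$. Lemma 3 completes the proof.

(c) As $\gamma\to0$, $k$ converges uniformly to a continuous function that is negative on $(-\sqrt2,\sqrt2)$. Hence $t_*\to\sqrt2$.

For $\gamma\to\infty$ we need three properties of $V$.

- On $\Omega$, the numbers $S^2$ and $z^2$ have opposite imaginary parts, and $S^2$ has the smaller real part. So $0\le V_x=\operatorname{Re}S\le x$ there. It follows that $|V_x|\le|x|$ and $V\le h_0$ everywhere.
- On $\Omega$, $V_{yy}=\operatorname{Re}(z/S)$. This is positive on the real segment, and it never vanishes because $(z/S)^2$ avoids $(-\infty,0]$.
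- $V$ is $C^1$ across the hyperbolas, and $V_y$ jumps upward across the slits.

Thus $V$ is subharmonic and convex in $y$.

Given $\varepsilon>0$, choose a smooth, odd, bounded function $A$ with $A(x)=x$ on $[-\tau,\tau]$, $0\le A'\le1$ and $|xA''|\le\varepsilon$. This is possible because $\int^\infty dx/x$ diverges. The function $v=V(A(x)+iy)+\varepsilon y^2/2$ has Laplacian
$$A'^2\Delta V+(1-A'^2)V_{yy}+A''V_x+\varepsilon\ge0,$$
as one justifies by mollifying $V$. It is nonpositive on $\mathbb R$ and vanishes at $\tau$. Moreover,
$$v(z/\sqrt{1+\varepsilon})\le\tfrac12\{\min(x^2,\sup A^2)+y^2-1\}.$$
Now $k(x)=(x^2-1)/2$ for $2x^2\le1+\gamma$, and $k$ is nondecreasing in $|x|$. So the right side is at most $h$ for large $\gamma$. By Lemma 3, $t_*\le\tau\sqrt{1+\varepsilon}$. ∎

**Proof of Theorem 4.** We may take $\sigma=1$ and $t>0$. Let $\partial$ denote differentiation in the direction $\boldsymbol X_1$, and let $\mathcal K$ denote convolution with $N(\boldsymbol 0,\boldsymbol I/2)$. For odd $q$ with $|q|\le1$, put
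$$D_qf(\boldsymbol u)=\sum_jb_j\int f(\boldsymbol u+m\boldsymbol X_j)\,q(m)\,d\Lambda(m).$$
Apply Lemma 5 with $p_0=1$ and $a=0$, after rescaling by $\sqrt2$. The rescaling replaces $t$ by $\sqrt2\,t<2/\sqrt\pi$, which is below the critical value by Theorem 3. Hence for each $\varepsilon\in(0,1)$ there is $A$ such that, for large $n$ and all $|\psi|\le1$,
$$\partial\mathcal K\psi(\boldsymbol 0)\le\varepsilon+AL^{-1/2}\sup_qD_q\mathcal K\psi(\boldsymbol 0).$$
The unit ball of $L^\infty$ is weak\* compact, and $\partial\mathcal K\psi(\boldsymbol 0)-AL^{-1/2}D_q\mathcal K\psi(\boldsymbol 0)$ is affine in each of $\psi$ and $q$. By the minimax theorem, a single $q$ satisfies
$$\|(\partial-AL^{-1/2}D_q)\mathcal K\|\le2\varepsilon$$
as an operator on $L^\infty$. These operators commute and $\|\partial\mathcal K\|\le2$, so
$$\|(\partial^2-A^2L^{-1}D_q^2)\mathcal K^2\|\le12\varepsilon.\tag{7.7}$$

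Take $\psi(\boldsymbol y)=\mathbb P(0\in\mathcal I_n\mid\boldsymbol y)-(1-\alpha)$ and $f=\mathcal K^2\psi$. Let $\mathcal N$ be as in the proof of Theorem 1. By hypothesis, uniformly over $\boldsymbol u\in\mathcal N$,
$$\partial^2f(\boldsymbol u)=\mathbb E[\psi(\boldsymbol u+\boldsymbol\epsilon)(W_1^2-1)]\to-2z_{\alpha/2}\,\phi(z_{\alpha/2}).$$
For small $\varepsilon$, (7.7) then gives $D_q^2f\le-cL$ on $\mathcal N$ and $|D_q^2f|\le CL$ everywhere.

For $|\theta|\le1/2$, let $g(\theta)=\mathbb Ef(\boldsymbol v)$, where the $m_l$ have law $(1+\theta q)\Lambda$. By (7.2),
$$g''(\theta)=\frac{p_0(p_0-1)}{\bar b^2}\,\mathbb ED_q^2f\Big(\sum_{l\ge3}m_l\boldsymbol X_{J_l}\Big)\le-c\,\frac{p_0^2L}n.$$
So $\max|g|\ge cp_0^2L/n$. On the other hand, $|g|$ is at most the coverage error plus $\mathbb P(\mathcal D^c)=o(p_0^2/n)$. ∎
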